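\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofsketch}{\noindent\textit{Proof sketch.}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DS}{\Delta_{\Sigma}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{When to Stop Calling Your Neighbor:\\ Centralized Regret for Any Gaussian Bandit Algorithm\\ with Finitely Many Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents facing the same stochastic bandit can imitate a central learner by continually sending it their rewards. We show that for Gaussian rewards they can imitate it and still \emph{stop communicating}, whichever algorithm it uses. For any single-agent policy, any connected graph on $N$ agents and any $\eps\in(0,1]$, our protocol incurs at every horizon $T$ at most $1+3\eps$ times the regret of the policy on $NT$ pulls, plus a delay term. The policy is evaluated after a random common shift of the means, which changes no gap. If the best arm is unique and the policy has regret $O(T^\theta)$ with $\theta<1$, the expected number of messages over the infinite horizon is finite, and logarithmic in the inverse gap. The key step is \emph{SynEx}, which reproduces the trajectory of any policy exactly in law while reading a number of rewards proportional to its suboptimal pulls. We also show that the regret bound claimed for the ComEx protocol, which shares exploratory rewards only, is false, and we repair the protocol. For bounded rewards, finite communication is possible at a constant factor in regret.
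\end{abstract}

\section{Introduction}
Servers that recommend the same items, or robots that search the same terrain, learn faster when they pool their observations. In a stochastic bandit, $N$ agents who pool everything for $T$ steps can do nearly as well as one learner with $NT$ pulls, but they pay in messages at every step. Madhushani and Leonard \cite{ML} asked how much of this traffic can be removed at no cost in performance. They argued that rewards from exploiting actions need not be shared, and that this principle should serve a wide range of sampling rules. Later protocols need fewer messages than their $O(\log T)$, but each is built around one particular algorithm. The general question is:

\medskip
\textit{Can a group obtain the centralized regret of an arbitrary bandit algorithm with finitely many messages?}
\medskip

The obstacle is that an arbitrary algorithm expects a fresh reward after every pull, and may react to any feature of those rewards. One agent collects only a $1/N$ fraction of them. Feeding the algorithm this fraction alone gives up the speedup in learning. Filling in the rest from an estimated mean leaves a persistent error in the gaps, which can change the best arm.

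We answer the question positively for Gaussian rewards. Regret depends only on differences of means. Once one arm dominates the pulls, its further rewards mostly reveal the common level of the means, which is irrelevant. We therefore make this level random, and generate the corresponding part of the data ourselves. The policy sees an exact sample path of the instance $\mu+Z\mathbf 1$, where $Z\sim\Nor(0,1)$ is never drawn explicitly. Real data are needed only for the exploratory pulls and for a proportional number of \emph{controls}, that is, rewards of the dominant arm. When exploration becomes sparse, one agent can supply all of these, and the network falls silent.

\head{Key contributions.}
\begin{itemize}[leftmargin=20pt]
\item Our main result turns any policy into a cooperative protocol with nearly the same regret at all horizons and finite expected communication (Theorems \ref{thm:lfreg} and \ref{thm:lfcom}). For a policy with logarithmic regret the loss can be made additive and independent of $T$. With a variant of Thompson sampling, one horizon-free protocol is minimax optimal up to the delay term, attains the Lai--Robbins constant, and stops communicating (Corollary \ref{cor:ts}).
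\item We prove that every Gaussian bandit policy can be simulated exactly from a number of rewards proportional to its suboptimal pulls (Theorem \ref{thm:exact}).
\item We show that ComEx, which shares no controls, can lose all but a polylogarithmic part of the benefit of cooperation. This contradicts Theorem 1 of \cite{ML} (Theorem \ref{thm:comex}). Sharing $1/\eps$ controls per exploratory reward suffices for every policy, and for two arms this rate is optimal among protocols that act on shared data (Theorems \ref{thm:mp} and \ref{thm:lower}).
\end{itemize}

\section{Related work}
\noindent\textbf{Communication cost.}
DPE2 \cite{DPE} attains the Lai--Robbins constant \cite{LR} with bounded communication. Its leader never sees the followers' rewards, so the group learns no faster than one agent. DEMAB \cite{DEMAB} has regret $O(\sqrt{KNT\log T})$ on $K$ arms and sends $O(N\log(NK))$ numbers when the horizon is known. The same paper shows that $\Omega(N)$ communication is necessary for a nontrivial speedup. UCB-TCOM \cite{TCOM} has order-optimal gap-dependent regret with $O(KN\log\log T)$ messages. DoE-bandit \cite{DoE} lowers this to $O(KN\log(1/\bar\Delta))$, where $\bar\Delta$ is the smallest gap, using an elimination rule tuned to the horizon. Barnea et al.\ \cite{BLM} remove the diameter from the regret of cooperative elimination. Each of these results concerns a specific sampling rule.

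\head{Black-box reductions.}
The closest work is QuACK \cite{QuACK}, which transfers the regret of any policy to a network using the queues of \cite{JGS}. It allows general reward distributions, but communicates at every step, and its authors list limited communication as an open direction. We use the same queueing idea, and geometric batches as in \cite{KO,KMS}. Queues and batches alone cannot end communication, because the policy still consumes every reward.

\head{Queried rewards.}
Merlis et al.\ \cite{MEM} study a single agent who observes a reward only by querying it. They show that the best arm must be queried logarithmically often, and give a confidence-bound algorithm with order-optimal regret and queries. Theorem \ref{thm:exact} economizes on queries for every policy. Theorem \ref{thm:lower} is a weighted form of their lower bound.

\head{Exact simulation.}
Splitting a Gaussian observation into independent parts is classical. It appears in the comparison of linear normal experiments \cite{HT}, in data fission \cite{LDWR}, and adaptively in privacy composition \cite{ST}. Our contribution is to combine it with the random shift, which makes the information consumed by a policy proportional to its exploration. For bounded rewards we also use the Poisson device for Bernoulli factories, as in \cite{DHKN}.

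\section{SynEx: Synthesize When Exploiting}\label{sec:synex}
\noindent\textbf{Notations.}
We write $[K]=\{1,\dots,K\}$, $\be_k$ for the $k$th basis vector of $\mathbb R^K$, $\mathbf 1$ for the all-ones vector, and $J^+$ for a pseudoinverse. Logarithms are natural.

\head{Cooperative stochastic bandits.}
At every step each of $N\ge2$ agents pulls one of $K\ge2$ arms. Arm $k$ has unknown mean $\mu_k$, and for the analysis arm $1$ is optimal. Let $\Delta_k=\mu_1-\mu_k$, $\bar\Delta=\min_{k\ne1}\Delta_k$ and $\DS=\sum_k\Delta_k$. We assume the following.

(\textbf{A1}) Every pull yields an independent reward. The agents know the graph, but not the horizon.

(\textbf{A2}) Except in Section \ref{sec:add}, rewards are Gaussian with a known common variance, scaled to $1$.

\head{Communication over a general graph.}
The agents are the vertices of a connected graph with radius $r$ and diameter $D$. After pulling, an agent may send messages to neighbors, and these arrive before the next step. A message holds a constant number of indices or real numbers.

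\head{Regret and communication cost.}
The group regret $R(T)$ is the sum of the gaps of all pulls in the first $T$ steps. The cost $L(T)$ counts the messages sent in these steps, once for each edge traversed.

The benchmark is an arbitrary single-agent policy $\pi$, possibly randomized, that sees all its rewards. This covers every full-communication algorithm on every graph, since one learner can make the $N$ pulls of a step in turn. Run $\pi$ for $s$ pulls on the unit-variance Gaussian instance with means $\mu+Z\mathbf 1$, where $Z\sim\Nor(0,1)$. Let $\bar R(s)$ be its expected regret and $\bar x(s)$ its expected number of pulls of arms other than $1$.

For shift-invariant policies, such as UCB, elimination, or Thompson sampling with a flat prior, $\bar R$ is exactly the regret on $\mu$. For other policies, any regret bound that depends only on the gaps also bounds $\bar R$.

\head{Why exploratory rewards are not enough.}
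Under ComEx \cite{ML}, every agent pulls a uniformly random arm at step $1$ and shares the reward. Afterwards it shares a reward only if the pulled arm is not its empirically best arm. Agent $i$ keeps the number $N_k^{(i)}$ and the average $\widehat\mu_k^{(i)}$ of the rewards of arm $k$ that it has drawn or received. ComEx-UCB maximizes $\widehat\mu_k^{(i)}+(2(\xi+1)\log t/N_k^{(i)})^{1/2}$, where $\xi>1$. Flat-prior Thompson sampling maximizes independent draws from $\Nor(\widehat\mu_k^{(i)},1/N_k^{(i)})$.

\begin{theorem}[Group regret of ComEx]\label{thm:comex}
There are absolute constants $c>0$ and $N_0$ such that the following holds on the complete graph with $N\ge N_0$ agents. With two arms and gap $\Delta=1/(4\sqrt N)$, ComEx with either sampling rule satisfies
\[
\E[R(T)]\ge \frac{cN}{\Delta\log N}\qquad\text{for all }T\ge N.
\]
\end{theorem}
\begin{proofsketch}
With constant probability the first step makes the worse arm look best to everyone. Its rewards are then withheld, and each agent has to correct the error alone. See Appendix \ref{app:comex}.
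\end{proofsketch}

\begin{remark}
On this instance Theorem 1 of \cite{ML} claims regret $O(\log(NT)/\Delta)$, while agents who never communicate achieve $O(N\log T/\Delta)$. At $T=N$ the claim fails by a factor of order $N/\log^2N$. The proof of Lemma 2 there bounds $\Prob(\widehat\mu_k>\mu_1-C_1)$ by $\Prob(\widehat\mu_k\ge\mu_k+C_k)$, where $C_1,C_k$ are confidence radii. This is justified only when $C_1+C_k\le\Delta_k$.
\end{remark}

\head{Proposed simulation: SynEx.}
We separate pulling an arm from looking at its reward.

\begin{definition}[Sealed policy]
A sealed policy is a single-agent policy whose rewards are stored unseen. Between pulls it may \emph{open} stored rewards, oldest first on each arm. All its choices depend only on opened rewards and internal randomness.
\end{definition}

Fix $\eps\in(0,1]$ and $\kappa\in\{0,2\}$, and put $\eps_s=\eps/\log^{\kappa}(es)$. SynEx is a sealed policy that runs $\pi$ internally. It receives from $\pi$ a \emph{request} $a_s\in[K]$ and returns a synthetic reward $Y_s$. Let $n(s)=\sum_{u\le s}\be_{a_u}$ and $x(s)=\sum_{k\neq1}n_k(s)$, and define
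\begin{gather*}
\alpha_k(s)=\sum_{u\le s}(1+\eps_u)\ind{a_u=k},\qquad
\beta_k(s)=1+\sum_{u\le s}(1+1/\eps_u)\ind{a_u\ne k},\\
M_k(s)=\big\lceil\min\{\alpha_k(s),\beta_k(s)\}\big\rceil .
\end{gather*}

\begin{definition}[SynEx]\label{def:synex}
Start with $y=0\in\mathbb R^K$ and $J=0\in\mathbb R^{K\times K}$. For $s=1,2,\dots$:
\begin{enumerate}[itemsep=1pt]
\item Obtain $a_s$ by applying $\pi$ to the history $(a_u,Y_u)_{u<s}$.
\item Pull arm $a_s$ until it has been pulled $\lceil\alpha_{a_s}(s)\rceil$ times in total. This takes one or two pulls.
\item For each $k$, open rewards of arm $k$ until $M_k(s)$ have been opened. For each newly opened reward $X$, add $X\be_k$ to $y$ and $\be_k\be_k^\top$ to $J$.
\item Draw a fresh $\zeta\sim\Nor(0,1)$ and set
\[
v_s=\sqrt{\tfrac{s}{s+1}}\Big(\be_{a_s}-\frac{n(s-1)}{s}\Big),\qquad w=J^+v_s,\qquad
\omega=w^\top y+\sqrt{1-v_s^\top w}\;\zeta .
\]
\item Subtract $\omega v_s$ from $y$ and $v_sv_s^\top$ from $J$. Return $Y_s=\frac1s\sum_{u<s}Y_u+\sqrt{\frac{s+1}{s}}\,\omega$.
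\end{enumerate}
\end{definition}

The matrix $J$ is the Fisher information that has been opened but not yet used.

\begin{theorem}[Exactness of SynEx]\label{thm:exact}
For every $\pi$ and $\mu$, SynEx is well defined, and $(a_s,Y_s)_{s\ge1}$ has exactly the law of the trajectory of $\pi$ on $\mu+Z\mathbf 1$ with $Z\sim\Nor(0,1)$. The first $s$ requests open at most $2+4x(s)/\eps_s$ rewards.
\end{theorem}
\begin{proofsketch}
Once $Z$ is integrated out, the next reward is a noisy measurement of $v_s^\top\mu$. The total information $\sum_{u\le s}v_uv_u^\top$ is at most $\operatorname{diag}M(s)$. Steps 4 and 5 extract each measurement and leave a remainder that is independent of it, so adaptivity causes no bias. See Appendix \ref{app:exact}.
\end{proofsketch}

\section{Decentralized Cooperative Bandits}
We first repair ComEx in its own format, in which a message carries one raw reward. Our protocol, SynEx-MP, uses $\kappa=0$ and a shared random seed. All agents compute the same simulation and pull the same arm. Order the rewards of each arm by step and then by agent. Let $p_k(t)$ count the group's pulls of arm $k$ in the first $t$ steps, with $p_k(t)=0$ for $t\le0$.

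\emph{Sharing rule.} By step $t$, the first
\[
q_k(t)=\min\Big\{p_k(t),\ 1+\Big\lceil\frac1\eps\sum_{l\ne k}p_l(t)\Big\rceil\Big\}
\]
rewards of arm $k$ are published by the agents who drew them, and are forwarded along shortest-path trees. We write $Q(T)=\sum_kq_k(T)$ for the number of published rewards, so $L(T)\le (N-1)Q(T)$.

\emph{Sampling rule.} At step $t$, run SynEx without its step 2 on the published rewards, up to the first request $s$ with $\alpha_{a_s}(s)>p_{a_s}(t-D)$. Leave this request pending and pull $a_s$.

\begin{theorem}[Group regret and communication cost of SynEx-MP]\label{thm:mp}
For all $\pi$, $\mu$ and $T$,
\[
\E[R(T)]\le(1+\eps)\bar R(NT)+ND\DS,\qquad
\E[Q(T)]\le\frac{(1+\eps)^2}{\eps}\,\bar x(NT)+\frac{2KND}{\eps}+2 .
\]
\end{theorem}

Call a protocol \emph{public} if its choices of arms, and of rewards to publish, depend only on already published rewards and on independent randomness. SynEx-MP is public.

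\begin{theorem}[Optimality among public protocols]\label{thm:lower}
Let $K=2$ and $\eps\in(0,1]$. Consider a public protocol with expected regret $o(T^a)$ on every instance, for every $a>0$. On an instance with gap $\Delta>0$,
\[
\limsup_{T\to\infty}\frac{\E[R(T)]}{\log T}\le(1+\eps)\frac2\Delta
\quad\Longrightarrow\quad
\liminf_{T\to\infty}\frac{\E[Q(T)]}{\log T}\ge\frac{(1+\eps)^2}{\eps}\cdot\frac2{\Delta^2}.
\]
\end{theorem}

SynEx-MP attains both constants when $\pi$ is shift-invariant and asymptotically optimal. The two theorems are proved in Appendix \ref{app:mp}.

\section{Centralized Cooperative Bandits}\label{sec:lf}
The lower bound no longer applies when a leader may act on rewards that it does not publish. We describe a leader-follower protocol that runs any sealed policy. SynEx-LF is this protocol applied to SynEx.

Let $b_1,b_2,\dots$ be the pulls of the sealed policy, which are now only simulated. Put
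\[
P_k(u)=\sum_{v\le u}\ind{b_v=k},\qquad \Gamma_k(u)=\sum_{v\le u}(1+\eps_v)\ind{b_v=k}.
\]
The leader is a center of the graph and the root of a shortest-path tree. Steps are grouped into \emph{frames} of length $2r$, so a frame contains $B=2rN$ real pulls. \emph{Time $j$} means the end of frame $j$, and time $0$ is the start.

\head{Calls.}
Followers keep pulling the last arm they were told to pull, initially a fixed arm $f_0$. They send messages only during calls. A call made at time $j$ occupies frame $j+1$. The name of an arm travels down the tree and reaches depth $d$ after step $d$ of the frame. A follower who receives it sums its unreported rewards and switches to that arm. At step $2r+1-d$ it sends its parent this sum plus the sums received from its children. A call thus costs $2(N-1)$ messages.

The leader keeps a queue of rewards for each arm, and appends its own rewards to these queues. When it receives the sum of $b$ rewards of an arm, it draws $b$ values from their conditional law given the sum, and appends them. It knows $b$ from its past calls, and the conditional law does not involve $\mu$.

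\head{The leader's rule.}
At time $j$, let $f_j$ be the followers' arm, $p_k[j]$ the number of real pulls of arm $k$, and $m_k[j]$ the number of entries ever put in queue $k$. The leader proceeds as follows.
\begin{enumerate}[itemsep=1pt]
\item Continue the sealed policy, serving its openings from the queues, until it has chosen pull number $jB+1$ or asks for an entry that is missing. In the second case time $j$ is \emph{blocked}. Let $u_j$ be the number of pulls it has chosen.
\item If blocked, let $k_j$ be the arm of the missing entry. Otherwise let $k_j$ be the first arm with $m_k[j]<P_k(u_j)$, which exists because $\sum_km_k[j]\le jB$. Pull $k_j$ throughout frame $j+1$.
\item If $p_{f_j}[j]\ge\Gamma_{f_j}(u_j)$, make a call naming $k_j$, so that $f_{j+1}=k_j$. Otherwise $f_{j+1}=f_j$.
\end{enumerate}
In words, the leader calls when the followers have pulled their arm noticeably more often than the simulation has.

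\begin{theorem}[Group regret of SynEx-LF]\label{thm:lfreg}
For every connected graph and all $\pi$, $\mu$ and $T$,
\[
\E[R(T)]\le(1+3\eps)\bar R(NT)+7rN\DS .
\]
If $\kappa=2$ and $\bar R(s)\le\rho\log(es)$ for all $s\ge1$, then also
\[
\E[R(T)]\le\bar R(NT)+6\eps\rho+7rN\DS .
\]
\end{theorem}

\begin{theorem}[Communication cost of SynEx-LF]\label{thm:lfcom}
On every sample path, $L(T)\le 6KN\eps^{-1}\log^{1+\kappa}(eNT)$. Suppose that $\bar x(s)\le Hs^\theta$ for all $s\geq 1$, where $H\ge1$ and $0\le\theta<1$. Then communication ends almost surely, and
\[
\E[L(\infty)]\le C_\theta\,\frac{KN}{\eps}\,\log^{1+\kappa}\frac{KNH}{\eps},
\]
where $C_\theta$ depends only on $\theta$.
\end{theorem}
\begin{proofsketch}
The real count of an arm never exceeds $\Gamma_k$ by more than three frames of pulls, which gives the regret bound. The queue of an arm grows geometrically along the calls that name it. Each opened reward blocks at most one frame. Once openings are sparse, the simulation keeps pace with all $N$ agents on the leader's data alone, and the condition for a call is never met again. See Appendix \ref{app:lf}.
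\end{proofsketch}

\begin{remark}
The protocol is not given $\rho$, $H$ or $\theta$. Since $\bar x\le\bar R/\bar\Delta$, the hypothesis of Theorem \ref{thm:lfcom} holds whenever the best arm is unique and $\bar R(s)=O(s^\theta)$. The delay term has the same order as the worst case of that in \cite{QuACK}. It contains no inverse gap, so a loss of order $N/\Delta$, as in Theorem \ref{thm:comex}, does not occur.
\end{remark}

For Gaussian rewards, the Thompson sampling variant ExpTS$^+$ of Jin et al.\ \cite{Jin} is shift-invariant and needs no horizon. They prove that its regret after $s$ pulls is $O(\sqrt{Ks}+\DS)$, and that its regret divided by $\log s$ tends to $\sum_{k:\Delta_k>0}2/\Delta_k$. Taking $\eps=1$, $\kappa=2$ and $\theta=1/2$ gives the following.

\begin{corollary}[Cooperative Thompson sampling]\label{cor:ts}
On every connected graph, SynEx-LF with ExpTS$^+$ satisfies
\[
\E[R(T)]=O\big(\sqrt{KNT}+rN\DS\big)\ \text{ for all }T,\qquad
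\limsup_{T\to\infty}\frac{\E[R(T)]}{\log T}\le\sum_{k:\Delta_k>0}\frac2{\Delta_k}.
\]
If the best arm is unique, then $\E[L(\infty)]<\infty$. If in addition all gaps are at most $1$, then $\E[L(\infty)]=O(KN\log^3(KN/\bar\Delta))$.
\end{corollary}

\begin{remark}[Structured bandits]
The policy may exploit any structure that survives adding a constant to all means. Finite-armed Lipschitz and unimodal bandits qualify, as do finite-armed linear bandits after a constant feature is appended.
\end{remark}

\section{Additional Algorithms}\label{sec:add}
\noindent\textbf{Bounded rewards.}
Now let the rewards have arbitrary distributions on $[0,1]$. Each agent replaces a reward $X$ by a Bernoulli$(X)$ coin, so that all messages are integers. Whenever SynEx opens a reward, the leader makes an exact $\Nor(\mu_k,1)$ sample from coins of that arm. The quantities $\bar R$ and $\bar x$ still refer to the Gaussian instance with the same gaps.

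\begin{theorem}[Group regret and communication cost for bounded rewards]\label{thm:bounded}
For every $\pi$ and every connected graph there is a protocol such that, for all reward distributions on $[0,1]$ and all $T$,
\[
\E[R(T)]\le22\,\bar R(NT)+6rN\DS .
\]
Under the hypothesis of Theorem \ref{thm:lfcom} on $\bar x$, it satisfies $\E[L(\infty)]\le C_\theta KN\log(KNH)$.
\end{theorem}
\begin{proofsketch}
Rejection sampling produces each Gaussian sample from fewer than five coins on average. The result is again a sealed policy. See Appendix \ref{app:bounded}.
\end{proofsketch}

\section{Discussion}
\noindent\textbf{Limitations.}
A factor close to $1$ is proved only for Gaussian rewards with known variance. A policy that relies on the absolute level of the means, for example on the value of $\mu_1$, loses that knowledge under the shift. We do not claim that the message bound is optimal in $K$, $\eps$ or the gap, and for elimination rules it does not improve on \cite{DEMAB,DoE}. Our guarantees concern group regret. The leader carries the late exploration.

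\head{Future extensions.}
It is open whether the factor $1+O(\eps)$ extends to other exponential families. In Markov decision processes, potential-based reward shaping leaves regret essentially unchanged, and might take the place of the common shift.

\section{Conclusion}
Rewards from exploiting actions cannot simply be withheld, but all except a few can be synthesized. As a result, a network can run any Gaussian bandit algorithm at nearly its centralized regret. If the best arm is unique and the algorithm has regret $O(T^\theta)$ with $\theta<1$, it does so with finitely many messages.

\appendix

\section{Proof of Theorem \ref{thm:comex}}\label{app:comex}
By shift invariance take $\mu_1=0$ and $\mu_2=-\Delta$. Let $T_0=\lfloor N/(64\log N)\rfloor$. Let $n_0$ agents pull arm $2$ at step $1$, and let $S_0$ be the sum of their noise terms. Draw the other noise terms in advance: one sequence $(\eta_l)$ for the group's successive pulls of arm $1$, and one sequence $(\eta^{(i)}_l)$ for the later pulls of arm $2$ by each agent $i$. Let $E$ be the intersection of three independent events:
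\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $N/3\le n_0\le2N/3$ and $S_0>\frac32\sqrt N$;
\item $\sum_{l\le m}\eta_l\le m/\sqrt N$ for all $m\ge N/3$;
\item $\sum_{l\le m}\eta^{(i)}_l\ge-\sqrt N/4$ for all $i$ and all $m\le T_0$.
\end{enumerate}
For large $N$, the probability of (a) is bounded below by an absolute constant. We apply the maximal inequality to the martingales $\exp(\lambda\sum_{l\le m}\eta_l-m\lambda^2/2)$. With $\lambda=1/\sqrt N$, it shows that (b) fails with probability at most $e^{-1/6}$. In the same way (c) fails with probability at most $Ne^{-N/(32T_0)}\le1/N$. Hence $\Prob(E)\ge c_0$ for an absolute $c_0>0$.

On $E$, arm $2$ is strictly empirically best for every agent after each step $t\le T_0$. To see this, suppose it holds after all earlier steps. Then all rewards of arm $1$ have been shared, and no reward of arm $2$ has been shared since step $1$. By (a) and (b), $\widehat\mu_1^{(i)}\le1/\sqrt N$. Also $N_2^{(i)}\le n_0+T_0\le N$, so (a) and (c) give
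\[
\widehat\mu^{(i)}_2>-\frac1{4\sqrt N}+\frac{\frac54\sqrt N}{N}=\frac1{\sqrt N}.
\]

Under UCB, on $E$, an agent therefore pulls arm $1$ at a step $2\le t\le T_0$ only if $N^{(i)}_1<N^{(i)}_2\le N$. Since $N_1^{(i)}$ counts all pulls of arm $1$ by the group, that arm gets fewer than $2N$ pulls by step $T_0$. Thus $\E[R(T_0)]\ge c_0\Delta N(T_0-2)$.

Under Thompson sampling, an agent pulls its empirically best arm with conditional probability at least $1/2$ given the past. Before each step $2\le t\le T_0$, that arm is arm $2$ with probability at least $c_0$. Thus $\E[R(T_0)]\ge c_0\Delta N(T_0-1)/2$.

Finally, $\Delta N=1/(16\Delta)$ and regret is nondecreasing in $T$. \qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
We first bound the information that the policy consumes.

\begin{lemma}\label{lem:info}
For every sequence of requests and every $s$, $\ \sum_{u\le s}v_uv_u^\top\preceq\operatorname{diag}(M_1(s),\dots,M_K(s))$.
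\end{lemma}
\begin{proof}
Fix $z\in\mathbb R^K$. Appending a number $h$ to a list of $u$ numbers with mean $\bar h$ raises the sum of squared deviations from the mean by $\frac u{u+1}(h-\bar h)^2$. Applied to the list $0,z_{a_1},\dots,z_{a_s}$, this gives
\begin{equation}\label{eq:var}
\sum_{u\le s}(v_u^\top z)^2=\min_{c\in\mathbb R}\Big\{c^2+\sum_{u\le s}(z_{a_u}-c)^2\Big\}.
\end{equation}
We omit the argument $s$. If $\alpha_k\le\beta_k$ for all $k$, then $M_k\ge n_k$ for all $k$, and we take $c=0$.

Otherwise $\beta_g<\alpha_g$ for some $g$. Since $\eps_u\le1$, we have $\alpha_k\le\beta_l$ whenever $k\ne l$. So every $k\ne g$ satisfies $\alpha_k\le\beta_g<\alpha_g\le\beta_k$. Hence $M_k\ge\alpha_k$ for $k\ne g$, and $M_g\ge\beta_g$. Take $c=z_g$. The terms with $a_u=g$ vanish, and the others satisfy
\[
(z_{a_u}-z_g)^2\le(1+\eps_u)z_{a_u}^2+(1+1/\eps_u)z_g^2 .
\]
So \eqref{eq:var} is at most $\beta_gz_g^2+\sum_{k\ne g}\alpha_kz_k^2\le\sum_kM_kz_k^2$.
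\end{proof}

\begin{lemma}[Gaussian splitting]\label{lem:split}
Let $y\sim\Nor(J\mu,J)$, $vv^\top\preceq J$ and $w=J^+v$. Then $v^\top w\le1$. If $\zeta\sim\Nor(0,1)$ is independent of $y$ and $\omega=w^\top y+\sqrt{1-v^\top w}\,\zeta$, then
\[
\omega\sim\Nor(v^\top\mu,1)\qquad\text{and}\qquad y-\omega v\sim\Nor\big((J-vv^\top)\mu,\ J-vv^\top\big)
\]
are independent.
\end{lemma}
\begin{proof}
The vector $v$ is orthogonal to $\ker J$, so $Jw=v$. Then $(v^\top w)^2\le w^\top Jw=v^\top w$, which gives $v^\top w\le1$. The pair $(y,\omega)$ is jointly Gaussian, with $\E\omega=v^\top\mu$, $\operatorname{Var}\omega=1$ and $\operatorname{Cov}(y,\omega)=Jw=v$. So $y-\omega v$ is uncorrelated with $\omega$ and has the stated mean and covariance.
\end{proof}

We now prove the theorem. Step 3 is possible because $M_k(s)\le\lceil\alpha_k(s)\rceil$. After step 3 we have $J=\operatorname{diag}M(s)-\sum_{u<s}v_uv_u^\top\succeq v_sv_s^\top$ by Lemma \ref{lem:info}, so step 4 is well defined.

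Draw the reward sequence of each arm in advance, and let $\mathcal F_s$ be generated by $(a_u,Y_u)_{u\le s}$. We maintain the following invariant. \emph{After request $s$, conditionally on $\mathcal F_s$, the vector $y$ has law $\Nor(J\mu,J)$, and the unopened rewards are independent of $y$ and of each other, with their original laws.}

This is trivial for $s=0$. Suppose it holds for $s-1$. The request $a_s$ uses only $\mathcal F_{s-1}$ and independent randomness, so the invariant also holds given $(\mathcal F_{s-1},a_s)$. Under this conditioning $M(s)$, $J$ and $v_s$ are fixed. A newly opened reward of arm $k$ contributes an independent vector with law $\Nor(\be_k\be_k^\top\mu,\be_k\be_k^\top)$, so step 3 preserves the invariant. By Lemma \ref{lem:split}, the updated $y$ has the required law and is independent of $\omega$, hence of $Y_s$. The rewards that remain unopened were not used. This proves the invariant for $s$. It also shows that
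\begin{equation}\label{eq:cond}
Y_s\mid(\mathcal F_{s-1},a_s)\ \sim\ \Nor\Big(\mu_{a_s}+\frac1s\sum_{u<s}(Y_u-\mu_{a_u}),\ 1+\frac1s\Big).
\end{equation}

Now let $\pi$ really play $\mu+Z\mathbf 1$, and denote its trajectory by the same letters. Its action probabilities, given the history, do not involve $Z$. So the conditional law of $Z$ given the history and $a_s$ is $\Nor(\frac1s\sum_{u<s}(Y_u-\mu_{a_u}),\frac1s)$, and the next reward has law \eqref{eq:cond}. The two processes have the same transition kernels, and hence the same law.

Finally, $M_k(s)\le2n_k(s)$ for $k\neq1$, and $M_1(s)\le2+(1+1/\eps_s)x(s)$. The sum is at most $2+4x(s)/\eps_s$. \qed

\section{Proofs of Theorems \ref{thm:mp} and \ref{thm:lower}}\label{app:mp}
\begin{proof}[Proof of Theorem \ref{thm:mp}]
Rewards published by step $t-D$ are known to everyone before step $t$. Let $s_t$ be the request pending at step $t$. For $s<s_t$ we have $\alpha_k(s)\le p_k(t-D)$ for all $k$. As $\beta_k=1+\eps^{-1}\sum_{l\ne k}\alpha_l$, it follows that $M_k(s)\le q_k(t-D)$. So every agent can carry out the sampling rule. The simulation is an initial segment of SynEx run on the group's reward sequences, and Theorem \ref{thm:exact} applies to that run.

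We have $s_t-1\le\sum_kp_k(t-D)\le N(t-1)$, so $s_t\le Nt$. If $t\le T$ is the last step at which arm $k$ is pulled, then
\[
p_k(T)\le p_k(t-D)+ND\le\alpha_k(s_t)+ND\le(1+\eps)n_k(NT)+ND .
\]
Multiplying by $\Delta_k$, summing and taking expectations gives the regret bound. The second bound follows from $Q(T)\le2+(1+1/\eps)\sum_{k\ne1}p_k(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\bar q_k$ be the expected number of rewards of arm $k$ published by step $T$, and let $\ell=2\log T/\Delta^2$. For $\lambda>1$, arm $2$ is the best arm of the instance
\[
\mu_1'=\mu_1-\frac{\lambda\eps\Delta}{1+\eps},\qquad \mu_2'=\mu_2+\frac{\lambda\Delta}{1+\eps}.
\]
Consider the transcript of all choices and published rewards. Since the protocol is public, the chain rule shows that the divergence between its laws under $\mu$ and $\mu'$ is
\[
\mathrm{KL}=\frac{\lambda^2\Delta^2}{2(1+\eps)^2}(\eps^2\bar q_1+\bar q_2).
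\]
The Bretagnolle--Huber inequality gives $\Prob_\mu(p_2(T)>NT/2)+\Prob_{\mu'}(p_2(T)\le NT/2)\ge\frac12e^{-\mathrm{KL}}$. By Markov's inequality the left side is $o(T^{a-1})$ for every $a>0$. Hence $\mathrm{KL}\ge(1-o(1))\log T$. Letting $\lambda\downarrow1$ gives $\eps^2\bar q_1+\bar q_2\ge((1+\eps)^2-o(1))\ell$. The regret hypothesis gives $\bar q_2\le(1+\eps+o(1))\ell$. Therefore
\[
\eps^2(\bar q_1+\bar q_2)\ge\big((1+\eps)^2-(1-\eps^2)(1+\eps)-o(1)\big)\ell=\big(\eps(1+\eps)^2-o(1)\big)\ell.\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm:lfreg} and \ref{thm:lfcom}}\label{app:lf}
The lemmas of this section hold for any sealed policy, with Gaussian or Bernoulli rewards.

Unreported rewards influence no action. The arm and the size of each reported block are determined by what the leader knew before the report. Conditionally on that knowledge the block is i.i.d., and so is the block that the leader redraws from its sum. We may therefore assume that the queues are filled from independent i.i.d.\ sequences drawn in advance. Running the sealed policy forever on these sequences defines $b_u$, $P_k(u)$ and $\Gamma_k(u)$ for all $u$. The leader computes an initial segment of this run.

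Set $p_k[j]=0$ for $j\le0$. The sequence $u_j$ is nondecreasing, $u_j\le jB+1$, and by construction
\begin{align}
&m_{k_j}[j]<P_{k_j}(u_j),\label{eq:f1}\\
&m_k[j]=p_k[j]\quad\text{for }k\ne f_j,\label{eq:f2}\\
&m_k[j+1]\ge p_k[j]\quad\text{for all $k$, if a call is made at time $j$}.\label{eq:f3}
\end{align}

\begin{lemma}[Real pulls]\label{lem:pulls}
In the first $T$ steps, the group pulls arm $k$ at most $\Gamma_k(NT)+3B$ times.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:kj}
p_{k_j}[j-1]\le\Gamma_{k_j}(u_j).
\end{equation}
This is trivial for $j=0$. If $k_j\ne f_j$, or if a call was made at time $j-1$, then \eqref{eq:f2} or \eqref{eq:f3} gives $p_{k_j}[j-1]\le m_{k_j}[j]$, and \eqref{eq:f1} applies. Otherwise $k_j=f_j=f_{j-1}$, and \eqref{eq:kj} holds because the condition for a call failed at time $j-1$.

Next, $p_{f_j}[j-2]\le\Gamma_{f_j}(u_j)$. Again this is trivial for $j=0$. If a call was made at time $j-1$, then $f_j=k_{j-1}$ and we use \eqref{eq:kj} at $j-1$. If not, we use the failure of the condition at time $j-1$.

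Only $k_j$ and $f_j$ are pulled in frame $j+1$. So any arm $k$ pulled in that frame has $p_k[j+1]\le\Gamma_k(u_j)+3B$. Apply this to the frame containing the last pull of $k$ up to step $T$. For that frame $u_j\le jB+1\le NT$.
\end{proof}

\begin{lemma}[Number of calls]\label{lem:calls}
For every integer $U\ge1$, the calls made at times $j$ with $jB+1\le U$ use at most $6KN\log(eU)/\eps_U$ messages.
\end{lemma}
\begin{proof}
Let $j_1<\dots<j_I$ be those of these calls that name arm $k$. For $i\le I-2$, let $j'$ be the first call of any kind after $j_i$. Then $f_{j'}=k$ and $j'<j_{i+2}$. Using \eqref{eq:f3}, the condition for a call, and \eqref{eq:f1} in turn,
\[
m_k[j_{i+2}]\ge p_k[j']\ge\Gamma_k(u_{j'})\ge(1+\eps_U)P_k(u_{j_i})\ge(1+\eps_U)(m_k[j_i]+1).
\]
Also $1\le m_k[j_i]+1\le U$ for every $i$, by \eqref{eq:f1}. Since $\log(1+\eps_U)\ge\eps_U\log2$,
\[
I\le2+\frac{2\log U}{\log(1+\eps_U)}\le\frac{3\log(eU)}{\eps_U}.
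\]
There are $K$ arms, and each call uses fewer than $2N$ messages.
\end{proof}

Let $W(u)$ be the number of rewards opened before $b_u$ is chosen, and let $V(u)=W(u)+\sum_{k\ne1}P_k(u)$. Let $\tau$ be the least positive integer such that
\begin{equation}\label{eq:tau}
16B\,(V(u)+K)\le\eps_uu\qquad\text{for all }u\ge\tau,
\end{equation}
with $\tau=\infty$ if there is none.

\begin{lemma}[The last call]\label{lem:last}
Every call is made at a time $j$ with $jB+1\le3\tau$.
\end{lemma}
\begin{proof}
Assume $\tau<\infty$ and let $j_0=\lceil\tau/B\rceil$. By \eqref{eq:tau}, $\tau\ge16B$, so $2j_0B\le3\tau$.

\emph{If $j\ge j_0$ and $f_j=1$, no call is made at time $j$.} Put $u=jB+1$. At a blocked time the leader goes on to pull the arm of the missing entry, so that entry is present one frame later. Different blocked times thus concern different entries. Those concerned up to time $j$ are all opened before $b_u$ is chosen. So at most $W(u)$ of the times $0,\dots,j$ are blocked. Time $0$ is not blocked, and the last unblocked time $i\le j$ satisfies $i\ge j-W(u)$. Hence
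\[
u_j\ge u_i=iB+1\ge u-BW(u),\qquad P_1(u_j)\ge u-BV(u)\ge(1-\eps_u/2)u .
\]
It follows that $\Gamma_1(u_j)\ge(1+\eps_u)(1-\eps_u/2)u\ge u>p_1[j]$. So there is no call at time $j$, and by induction there is none later.

\emph{Some $j\in[j_0,2j_0]$ has $f_j=1$.} Otherwise the followers avoid arm $1$ throughout frames $j_0+1,\dots,2j_0$, in which they make at least $j_0B/2$ pulls. But by Lemma \ref{lem:pulls} and \eqref{eq:tau},
\[
\sum_{k\ne1}p_k[2j_0]\le2V(2j_0B)+3KB\le\tfrac3{16}\cdot2j_0B<\tfrac12j_0B,
\]
a contradiction. So all calls are made at times $j<2j_0$.
\end{proof}

\begin{lemma}[Expected cost]\label{lem:moment}
Suppose that $\E V(u)+K\le\Lambda u^\theta/\eps_u$ for all $u\geq1$, where $\Lambda\ge1$ and $0\le\theta<1$. Then
\[
\E[L(\infty)]\le C_\theta KN\eps^{-1}\log^{1+\kappa}(N\Lambda/\eps).
\]
\end{lemma}
\begin{proof}
The constant $C_\theta$ may change from line to line. The function $V$ is nondecreasing. If the inequality in \eqref{eq:tau} fails at some $u\in[2^l,2^{l+1})$, then $16B(V(2^{l+1})+K)>\eps_{2^{l+1}}2^l$. By Markov's inequality this has probability at most
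\[
\frac{32B\Lambda\,2^{-(1-\theta)l}}{\eps_{2^{l+1}}^2}\le C_\theta\frac{B\Lambda}{\eps^2}\,2^{-(1-\theta)l/2}.
\]
Summing over $l\ge i$ gives $\Prob(\tau>2^i)\le C_\theta B\Lambda\eps^{-2}2^{-(1-\theta)i/2}$. Since $B\le2N^2$, this tail bound implies $\E\log^{1+\kappa}(3e\tau)\le C_\theta\log^{1+\kappa}(N\Lambda/\eps)$. Lemmas \ref{lem:calls} and \ref{lem:last} hold on every sample path and give $L(\infty)\le6KN\eps^{-1}\log^{1+\kappa}(3e\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lfreg}]
In SynEx, request $s$ makes one or two pulls, each with index at least $s$. Hence
\[
\Gamma_k(U)\le\lceil\alpha_k(U)\rceil+2\sum_{s\le U}\eps_s\ind{a_s=k}\le1+\sum_{s\le U}(1+3\eps_s)\ind{a_s=k}.
\]
By Theorem \ref{thm:exact}, $\E\Delta_{a_s}=\bar R(s)-\bar R(s-1)$. Lemma \ref{lem:pulls} now gives
\[
\E[R(T)]\le\bar R(NT)+3\sum_{s\le NT}\eps_s\big(\bar R(s)-\bar R(s-1)\big)+(6rN+1)\DS .
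\]
The sum is at most $\eps\bar R(NT)$, which proves the first bound.

For the second, put $h_s=\log(es)$. Since $\eps_s$ is nonincreasing, summation by parts lets us replace $\bar R(s)$ by $\rho h_s$ for $s\ge1$. The sum is then at most
\[
\eps\rho\Big(1+\sum_{s\ge2}\frac{h_s-h_{s-1}}{h_s^2}\Big)\le\eps\rho\Big(1+\int_1^\infty\frac{dh}{h^2}\Big)=2\eps\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lfcom}]
The first bound is Lemma \ref{lem:calls} with $U=NT$. The first $u$ pulls of SynEx belong to its first $u$ requests. So $\sum_{k\ne1}P_k(u)\le2x(u)$, and $W(u)\le2+4x(u)/\eps_u$ by Theorem \ref{thm:exact}. The same theorem gives $\E x(u)=\bar x(u)$. Lemma \ref{lem:moment} therefore applies with $\Lambda=K+2+6H$.
\end{proof}

\section{Proof of Theorem \ref{thm:bounded}}\label{app:bounded}
\begin{lemma}\label{lem:coins}
There is a procedure that, given independent Bernoulli$(p)$ coins with unknown $p\in[0,1]$, outputs an exact $\Nor(p,1)$ sample and uses fewer than $5$ coins in expectation.
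\end{lemma}
\begin{proof}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z_\pm=\max\{\pm z,0\}$. Repeat the following trial until it accepts.

Draw $z$ from the density $\phi(z)e^{z_+}/C$, where $C$ is the normalizing constant. Toss a Poisson$(|z|)$ number of coins, and require that all show $1$ if $z>0$ and that all show $0$ otherwise. Then toss a Poisson$(1/2)$ number of pairs of coins, and require that no pair shows $(1,1)$. Accept $z$ if both requirements are met.

Given $z$, the trial accepts with probability $\exp(-(1-p)z_+-pz_--p^2/2)$. Multiplying by the proposal density gives $\phi(z-p)/C$. So the output is $\Nor(p,1)$, and the expected number of trials is $C$. By Wald's identity, the expected number of coins is
\[
\int(|z|+1)\phi(z)e^{z_+}\,dz=\phi(0)+\tfrac12+\sqrt e\,\big(\phi(1)+2\Phi(1)\big)<5.\qedhere
\]
\end{proof}

Take $\eps=1$ and $\kappa=0$, and define a sealed policy for the coins by changing Definition \ref{def:synex} in two places. In step 2, pull $a_s$ once. In step 3, produce each required Gaussian reward of arm $k$ by Lemma \ref{lem:coins}, opening coins of that arm and pulling it again whenever no stored coin is left.

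Successive conversions use disjoint blocks of coins that end at stopping times. So the pairs (output, number of coins used) are i.i.d.\ for each arm and independent across arms, and Theorem \ref{thm:exact} applies to the outputs. The event $\{M_k(u)\ge i\}$ is determined by the first $i-1$ outputs for arm $k$, the outputs for other arms, and the randomness of $\pi$ and of step 4. It is thus independent of the $i$th conversion for arm $k$. Hence the first $u$ requests open at most $5\E M_k(u)\le10\E n_k(u)$ coins of arm $k$ in expectation.

Each request makes at least one pull, so the first $u$ pulls belong to the first $u$ requests. Therefore
\[
\E P_k(u)\le11\,\E n_k(u),\qquad \E W(u)\le5\,(2+4\bar x(u)).
\]
Run the protocol of Section \ref{sec:lf} on this sealed policy. The leader redraws a block from its sum by arranging the ones and zeros in uniformly random order. Since $\Gamma_k=2P_k$, Lemma \ref{lem:pulls} gives the regret bound. Lemma \ref{lem:moment} with $\Lambda=K+10+31H$ gives the communication bound. \qed

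\end{document}
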